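\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\def\bx{{\bm x}}
\def\ba{{\bm a}}
\def\bb{{\bm b}}
\def\d{{\rm d}}
\def\e{{\varepsilon}}
\newcommand{\bbr}{\mathbb R}

\title{Hamilton--Jacobi Q-Functions for Differential Games with Lipschitz Continuous Controls: The Fast-Control Limit and Its Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the limit of continuous-time Q-functions as the Lipschitz constraint on controls is removed. We consider zero-sum differential games, with optimal control as the one-player case. Barron, Evans and Jensen showed in 1984 that sending the players' Lipschitz constants $L$ and $M$ to infinity one after the other yields the upper and lower values. We find the joint limit. For compact convex action sets of any dimension, and without the Isaacs condition, the Q-function converges whenever $L/M$ does. The limit solves a Hamilton--Jacobi equation that depends on this ratio. These equations connect the lower and upper Isaacs equations continuously, and in general they differ from the mixed-strategy equation. When the discount rate exceeds the Lipschitz constant of the dynamics, the error is $O(\min\{L,M\}^{-1/3})$, uniformly in the ratio and the dimensions, and a planar game shows that the exponent is optimal. With one player, the optimal exponent is $1/2$ in fixed dimension and $1/3$ uniformly in the dimension. We also identify the limit of minimax Hamilton--Jacobi Q-learning for both deterministic and stochastic systems.
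\end{abstract}

\section{Introduction}

Q-learning compares actions through their effect on the optimal return. In continuous time, an action held for a single instant has no such effect, and the Q-function collapses to the state-value function~\cite{Baird,Tallec}. Kim, Shin and Yang~\cite{KSY} avoid this collapse by requiring controls to be $L$-Lipschitz in time. Their Q-function solves a Hamilton--Jacobi--Bellman equation, and optimal actions move along its gradient. The constraint changes the problem, however, so one needs to know which problem is solved for large $L$, and how accurately. Cho and Kim~\cite{ChoKim} prove that the Q-function tends to the usual value function. They obtain a rate under additional assumptions, including regularity of an optimal control.

The question is more basic when there is an adversary, as in minimax and robust reinforcement learning~\cite{Littman,Pinto}. Unless the Isaacs condition holds, the unconstrained game can have distinct lower, upper and mixed-strategy values~\cite{ES,BLQ}. In contrast, a game in which the players use $L$-Lipschitz and $M$-Lipschitz controls has a value in pure strategies. Games with Lipschitz controls go back to Barron~\cite{Barron}. Barron, Evans and Jensen~\cite{BEJ} use viscosity solutions to show, on a finite horizon, that the two iterated limits in $L$ and $M$ are the upper and lower values. In those limits one player is infinitely faster than the other. To our knowledge, it has remained unknown whether there is a limit for players of comparable speed, for instance $L=M\to\infty$.

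This is a singular perturbation problem in which the actions are the fast variables. The general theory~\cite{Gaitsgory,AB} reduces it to showing that the fast game has a long-run average value independent of the initial position. Here, the fast Hamiltonian $L|p_a|-M|p_b|$ is neither coercive nor convex. Existing results for such Hamiltonians require a special structure of the payoff, such as a saddle point~\cite{AB,Bardi09,BT}, or concern the two-dimensional torus, where the answer depends on a nonresonance condition~\cite{Card}. Rates for singularly perturbed Isaacs equations under other structural hypotheses are given in~\cite{CM}.

In this work, we solve the joint limit problem in the discounted setting of~\cite{KSY}, for all bounded Lipschitz data and all compact convex action sets. We show that the fast game has a long-run value for every ratio $\theta=L/M$, with an error that stays bounded as the horizon grows. This value defines an effective Hamiltonian. The Q-function converges to the solution of the corresponding equation with exponent $1/3$, and we construct a game in which this exponent is attained. We also find the sharp exponents for one player, with no regularity assumption on optimal controls.

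Several ingredients have classical origins. Our tracking lemma is a version of the radial strategy in the lion-and-man problem~\cite{Littlewood}. The balance of scales behind the upper bound resembles the one used by Capuzzo-Dolcetta and Ishii in coercive homogenization~\cite{CDI}. The lower bound combines a counterexample to Sard's theorem~\cite{Whitney,Grinberg} with a choice of directions and signs in the style of Kohn and Serfaty~\cite{KS}.

Section~\ref{sec:hji} introduces the Q-function and the effective Hamiltonian. Section~\ref{sec:limit} presents the limit theorem and its sharpness, and Section~\ref{sec:learn} applies it to Q-learning. Proofs are deferred to Appendix~\ref{app:pf}, and stochastic systems are treated in Appendix~\ref{app:stoch}.

\section{Hamilton--Jacobi--Isaacs Equations for Q-Functions}\label{sec:hji}

Consider the system and the discounted return
\begin{equation}\label{sys}
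\dot x(t)=f(x(t),a(t),b(t)),\qquad
J(\bx;a,b):=\int_0^\infty e^{-\gamma t}r(x(t),a(t),b(t))\,\d t,
\end{equation}
where $x(0)=\bx\in\bbr^n$ and $\gamma>0$. The maximizer chooses $a(t)\in A\subset\bbr^{m_1}$ and the minimizer chooses $b(t)\in B\subset\bbr^{m_2}$. We write $|\cdot|$ for the Euclidean norm. The two action spaces carry arbitrary norms, both denoted by $\|\cdot\|$, which are Euclidean in all our examples.

\begin{assumption}\label{ass}
There are constants $K\ge1$ and $\lambda\ge0$ such that $A$ and $B$ are nonempty compact convex sets of diameter at most $K$, $|f|\le K$, $|r|\le K$, and
\begin{align*}
|f(\bx,\ba,\bb)-f(\bx',\ba',\bb')|&\le\lambda|\bx-\bx'|+K(\|\ba-\ba'\|+\|\bb-\bb'\|),\\
|r(\bx,\ba,\bb)-r(\bx',\ba',\bb')|&\le K(|\bx-\bx'|+\|\ba-\ba'\|+\|\bb-\bb'\|).
\end{align*}
\end{assumption}

We fix $\kappa\in(0,1]$ with $\kappa\lambda<\gamma$. In particular, $\kappa=1$ is allowed when $\gamma>\lambda$. The letter $C$ denotes constants that depend only on $(K,\lambda,\gamma,\kappa)$.

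For $L,M>0$, let $\mathcal A^L(\ba)$ be the set of $L$-Lipschitz paths $[0,\infty)\to A$ starting at $\ba$, and define $\mathcal B^M(\bb)$ in the same way. A \emph{strategy} of the maximizer is a map $\alpha:\mathcal B^M(\bb)\to\mathcal A^L(\ba)$ such that, for every $t$, the restriction of $\alpha[b]$ to $[0,t]$ depends only on that of $b$. Strategies $\beta$ of the minimizer are defined symmetrically. The existence of a value for games of this type is classical~\cite{Barron,BEJ}. We include a proof for our setting.

\begin{proposition}\label{prop:value}
Suppose that Assumption~\ref{ass} holds. Then, the Q-function
\begin{equation}\label{Q}
Q^{L,M}(\bx,\ba,\bb):=\sup_\alpha\inf_{b\in\mathcal B^M(\bb)}J(\bx;\alpha[b],b)
=\inf_\beta\sup_{a\in\mathcal A^L(\ba)}J(\bx;a,\beta[a])
\end{equation}
is well defined. It is bounded by $K/\gamma$ and is $\kappa$-H\"older continuous in $\bx$ with constant $C$.
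\end{proposition}

When $B$ is a single point, we write $Q^L(\bx,\ba)$. This is the Q-function of~\cite{KSY} with actions restricted to $A$.

\subsection{Dynamic Programming}

For actions in the interiors of $A$ and $B$, dynamic programming leads to the equation
\begin{equation}\label{HJI}
\gamma Q-\nabla_\bx Q\cdot f-L\|\nabla_\ba Q\|_*+M\|\nabla_\bb Q\|_*-r=0,
\end{equation}
where $\|\cdot\|_*$ is the dual norm. Our proofs use \eqref{Q} directly, but \eqref{HJI} shows the difficulty. With one player, dividing by $L$ forces $\nabla_\ba Q$ to vanish in the limit. With two players, the large terms can cancel each other. In terms of the game, either player can reach any action quickly, but the opponent moves in the meantime.

\subsection{The Effective Hamiltonian}

A player can catch up with a moving target of equal speed at a bounded total cost.

\begin{lemma}\label{lem:track}
Suppose that Assumption~\ref{ass} holds. Let $c$ be an $L$-Lipschitz path in $A$, and let $\ba\in A$. Then, the path
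\begin{equation}\label{track}
a(t):=e^{-Lt/K}\ba+(1-e^{-Lt/K})\,c(t)
\end{equation}
belongs to $\mathcal A^L(\ba)$ and satisfies $\int_0^\infty\|a(t)-c(t)\|\,\d t\le K^2/L$.
\end{lemma}

Formula \eqref{track} uses only the present value of $c$, so it can be applied to the output of a strategy. We use it in the game obtained by freezing the state. Let $g:A\times B\to\bbr$ be $\Lambda$-Lipschitz in each variable, and set
\[
W_T(\ba,\bb):=\sup_\alpha\inf_{b\in\mathcal B^M(\bb)}\int_0^T g(\alpha[b](t),b(t))\,\d t.
\]

\begin{theorem}\label{thm:cell}
Suppose that Assumption~\ref{ass} holds. Then, there is a number $\val_\theta(g)$, which depends on $L$ and $M$ only through $\theta=L/M$, such that
\begin{equation}\label{cell}
|W_T(\ba,\bb)-T\val_\theta(g)|\le\Lambda K^2\Big(\frac1L+\frac1M\Big)
\end{equation}
for all $T>0$ and $(\ba,\bb)\in A\times B$.
\end{theorem}

We complete this family by setting $\val_0(g):=\max_\ba\min_\bb g$ and $\val_\infty(g):=\min_\bb\max_\ba g$.

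\begin{proposition}\label{prop:val}
Suppose that Assumption~\ref{ass} holds. For $\theta\in[0,\infty]$ and Lipschitz $g,g'$,
\begin{equation}\label{mono}
\val_\theta(g)-\val_\theta(g')\le\max_{A\times B}(g-g').
\end{equation}
The map $\theta\mapsto\val_\theta(g)$ is nondecreasing on $[0,\infty]$, and for $0<\theta<\theta'<\infty$,
\begin{gather*}
\val_{\theta'}(g)-\val_\theta(g)\le\Lambda K(1-\theta/\theta'),\\
\val_\infty(g)-\val_\theta(g)\le2\Lambda K\theta^{-1/2},\qquad
\val_\theta(g)-\val_0(g)\le2\Lambda K\theta^{1/2}.
\end{gather*}
\end{proposition}

The \emph{effective Hamiltonian} is
\[
H_\theta(\bx,p):=\val_\theta\big(r(\bx,\cdot,\cdot)+p\cdot f(\bx,\cdot,\cdot)\big).
\]
By \eqref{mono}, it satisfies
\begin{equation}\label{Hlip}
|H_\theta(\bx,0)|\le K,\qquad
|H_\theta(\bx,p)-H_\theta(\bx',p')|\le(K+\lambda|p|)|\bx-\bx'|+K|p-p'|.
\end{equation}
Therefore, the equation
\begin{equation}\label{eff}
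\gamma V-H_\theta(\bx,\nabla V)=0\quad\text{in }\bbr^n
\end{equation}
has a unique bounded continuous viscosity solution $V_\theta$ (see Appendix~\ref{app:vis}). The functions $V_0$ and $V_\infty$ are the lower and upper values of the game with measurable controls~\cite{ES}, \cite[Chapter VIII]{BCD}.

\section{The Fast-Control Limit}\label{sec:limit}

\subsection{Convergence Properties}

Our main result compares the Q-function with $V_{L/M}$, regarded as a function of $(\bx,\ba,\bb)$ that is constant in the actions.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Then, for all $L,M\ge1$,
\[
\|Q^{L,M}-V_{L/M}\|_{L^\infty}\le C\min\{L,M\}^{-\kappa/3}.
\]
\end{theorem}

The constant does not depend on the dimensions, the norms, or the ratio. The uniformity in the ratio allows us to describe every way of removing the constraints.

\begin{cor}\label{cor:all}
Suppose that Assumption~\ref{ass} holds. Then, $V_\theta$ is nondecreasing in $\theta\in[0,\infty]$, and for $0<\theta<\theta'<\infty$,
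\[
V_{\theta'}-V_\theta\le C(1-\theta/\theta')^\kappa,\qquad
V_\infty-V_\theta\le C\theta^{-\kappa/2},\qquad
V_\theta-V_0\le C\theta^{\kappa/2}.
\]
If $L,M\to\infty$ and $L/M\to\theta\in[0,\infty]$, then $Q^{L,M}\to V_\theta$ uniformly. The limit points of $Q^{L,M}$ as $L,M\to\infty$ are exactly the functions $V_\theta$, $\theta\in[0,\infty]$.
\end{cor}

Thus, the upper and lower values are the endpoints of a continuous curve of limits. At any given state, every number between them is selected by some ratio. Under the Isaacs condition $H_0=H_\infty$, the curve reduces to the classical value.

\subsection{Sharpness}

The exponent $1/3$ is attained by a single low-dimensional game.

\begin{theorem}\label{thm:sharp}
For each $\theta\in(0,\infty)$, there is a game satisfying Assumption~\ref{ass}, with $n=2$, $m_1=3$, $m_2=2$, $\gamma=1$ and $\lambda=1/2$, and there is $c>0$, such that
\[
\|Q^{\theta M,M}-V_\theta\|_{L^\infty}\ge cM^{-1/3}
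\]
for all sufficiently large $M$.
\end{theorem}

In fixed dimension, convergence this slow requires an opponent.

\begin{proposition}\label{prop:one}
Suppose that Assumption~\ref{ass} holds, that $\gamma>\lambda$, and that $B$ is a single point. Let $v$ be the optimal value over measurable controls. Then, for $L\ge1$,
\[
0\le v(\bx)-Q^L(\bx,\ba)\le C\min\big\{(n/L)^{1/2},\,L^{-1/3}\big\}.
\]
Conversely, for each even $n$, there is a problem with $K=2$, $\lambda=0$ and $\gamma=1$ such that $v(0)-Q^L(0,\ba)\ge n^{1/4}L^{-1/2}/96$ for all $\ba\in A$ and all $L\ge n^{3/2}$.
\end{proposition}

Fixing $n$ shows that the exponent $1/2$ is optimal. Taking $L=n^{3/2}$ shows that $1/3$ is the best exponent with a dimension-free constant.

\section{Minimax Hamilton--Jacobi Q-Learning}\label{sec:learn}

\subsection{Semi-Discrete Equations and Asymptotic Consistency}

Fix a sampling interval $0<h<1/\gamma$. Let $\xi(\bx,\ba,\bb;h)$ be the state of \eqref{sys} at time $h$ when the actions are held at $(\ba,\bb)$, and set
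\[
A_h(\ba):=\{\ba'\in A:\|\ba'-\ba\|\le hL\},\qquad
B_h(\bb):=\{\bb'\in B:\|\bb'-\bb\|\le hM\}.
\]
The two-player version of the Bellman operator in~\cite{KSY} is
\begin{equation}\label{bell}
(\mathcal T^hQ)(\bx,\ba,\bb):=hr(\bx,\ba,\bb)+(1-\gamma h)\max_{\ba'\in A_h(\ba)}\min_{\bb'\in B_h(\bb)}Q(\xi(\bx,\ba,\bb;h),\ba',\bb').
\end{equation}

\begin{proposition}\label{prop:semi}
Suppose that Assumption~\ref{ass} holds. Then, $\mathcal T^h$ has a unique bounded continuous fixed point $Q^{h,\star}$, and
\[
\|Q^{h,\star}-Q^{L,M}\|_{L^\infty}\le C(h\max\{1,L,M\})^\kappa.
\]
The same is true if the maximum and minimum in \eqref{bell} are interchanged.
\end{proposition}

Starting from a bounded continuous $Q_0$, consider the synchronous update
\[
Q_{k+1}:=(1-\eta_k)Q_k+\eta_k\mathcal T^hQ_k,\qquad 0\le\eta_k\le1.
\]
It uses the system only through observed rewards and transitions.

\begin{cor}\label{cor:learn}
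Suppose that Assumption~\ref{ass} holds and that $L,M\ge1$. Then,
\[
\|Q_k-V_{L/M}\|_{L^\infty}\le C\min\{L,M\}^{-\kappa/3}+C(h\max\{L,M\})^\kappa
+e^{-\gamma h\sum_{j<k}\eta_j}\|Q_0-Q^{h,\star}\|_{L^\infty}.
\]
\end{cor}

For a fixed ratio and $\sum_k\eta_k=\infty$, choosing $L$ and $M$ of order $h^{-3/4}$ gives a limiting error $O(h^{\kappa/4})$. This result concerns the exact update and does not cover function approximation.

\subsection{Discussion}

We comment on the meaning of the limit and on the hypotheses. In the examples below, $f=0$ and $\gamma=1$.

{\bf Choice of the Lipschitz constants.}
With one player, $L$ determines how accurately a fixed problem is solved. With two players, the ratio $L/M$ also determines which problem is solved, however large the two constants are.

{\bf Mixed strategies.}
One might expect equally fast players to reproduce the mixed-strategy value by chattering. No ratio does so for all games. Let $A=B=[0,1]$ and $g=|\ba-\bb|$, whose mixed value is $1/2$. If $\theta\le1$, the minimizer can copy the maximizer from a common initial action, so $\val_\theta(g)=0$. If $\theta\ge1$, then likewise $\val_\theta(-g)=0$, whereas the mixed value of $-g$ is $-1/2$.

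{\bf Boundedness of the action sets.}
For unrestricted actions, as in~\cite{KSY,ChoKim}, the two-player limit may fail to exist. Let $A=B=\bbr$ and $r=\sin\log\log(e+\max\{|\ba|,|\bb|\})$. Starting from $\ba=\bb=0$ with $L=M$, either player can force $\max\{|a(t)|,|b(t)|\}=Lt$. The value is therefore
\[
\int_0^\infty e^{-t}\sin\log\log(e+Lt)\,\d t=\sin\log\log L+o(1).
\]

{\bf Convexity of the action sets.}
Let $A$ and $B$ be the unit circle, with $r=\ba\cdot\bb$ and $L=M$. Either player can keep the angle between the actions constant. Hence $Q^{L,L}=\ba\cdot\bb$ for every $L$, and the dependence on the initial actions persists.

\section{Conclusions}

We have identified all limits of Q-functions with Lipschitz continuous controls in compact convex sets, together with the optimal rate of convergence. The limits are indexed by the relative speed of the players, and they are computed by the two-player form of Hamilton--Jacobi Q-learning. Our lower bound uses data that are only Lipschitz continuous and does not impose the Isaacs condition. Whether smoothness or that condition improves the exponent in fixed dimension is left open.

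\appendix

\section{Viscosity Solutions of the Effective Equations}\label{app:vis}

Consider the equation $\gamma V=F(\bx,\nabla V,\nabla^2V)$ in $\bbr^n$. An upper semicontinuous function $V$ is a \emph{subsolution} if $\gamma V(\bx)\le F(\bx,\nabla\varphi(\bx),\nabla^2\varphi(\bx))$ whenever $\varphi$ is smooth and $V-\varphi$ has a local maximum at $\bx$. Lower semicontinuous \emph{supersolutions} are defined by the reverse inequality at local minima. A \emph{viscosity solution} has both properties.

We use the following standard result; see~\cite[Sections 3--5]{CIL}. Suppose that $F$ is continuous, that $F(\cdot,0,0)$ is bounded, and that $F$ is Lipschitz in $(p,X)$ uniformly in $\bx$. Suppose also that, for some constant $C_F$,
\begin{equation}\label{structure}
F(\bx,p,X)-F(\bx',p,X')\le C_F\big((1+|p|)|\bx-\bx'|+\mu|\bx-\bx'|^2\big)
\end{equation}
whenever $\mu>0$ and $u^\top Xu-w^\top X'w\le3\mu|u-w|^2$ for all $u,w\in\bbr^n$. Then, every bounded subsolution lies below every bounded supersolution, and there is a unique bounded continuous solution. By \eqref{Hlip}, this applies to \eqref{eff}.

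\section{Proofs}\label{app:pf}

\subsection{Propositions~\ref{prop:value} and~\ref{prop:semi}}

\begin{proof}
By convexity, the compact sets $A_h(\ba)$ and $B_h(\bb)$ depend continuously on their centers. Thus, $\mathcal T^h$ preserves bounded continuous functions. It is a $(1-\gamma h)$-contraction in the supremum norm, so it has a unique fixed point $Q^{h,\star}$.

Fix $(x_0,a_0,b_0)=(\bx,\ba,\bb)$ and let $q:=Q^{h,\star}(\bx,\ba,\bb)$. For sequences with $a_{k+1}\in A_h(a_k)$ and $b_{k+1}\in B_h(b_k)$, set
\[
x_{k+1}:=\xi(x_k,a_k,b_k;h),\qquad J^h:=h\sum_{k\ge0}(1-\gamma h)^kr(x_k,a_k,b_k).
\]
Iterating the fixed point equation gives two rules. If each $a_{k+1}$ attains the maximum in that equation, then $J^h\ge q$. If each $b_{k+1}$ attains the minimum for the given $a_{k+1}$, then $J^h\le q$. Under either rule, the player's $k$th action is determined by the opponent's actions of index at most $k$.

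We turn these rules into strategies $\alpha^h$ and $\beta^h$. The player samples the opponent's control at the times $kh$ and computes a sequence of actions by the rule. The player holds the initial action on $[0,h]$ and, for $k\ge1$, moves linearly from action $k-1$ to action $k$ during $[kh,(k+1)h]$. On $[kh,(k+1)h]$, both controls are then within $\Delta:=h\max\{1,L,M\}$ of $a_k$ and $b_k$, respectively.

We claim that $|J-J^h|\le C\Delta^\kappa$. Since both returns are bounded, we may assume that $\Delta\le1$. Gronwall's inequality gives $|x(t)-x_{\lfloor t/h\rfloor}|\le C\Delta(1+t)e^{\lambda t}$. Moreover, $r$ is $\kappa$-H\"older in the state with constant $2K$, and $\kappa\lambda<\gamma$. Hence, replacing the running reward in $J$ by its discrete counterpart changes $J$ by at most $C\Delta^\kappa$. Finally, the weights $(1-\gamma h)^{\lfloor t/h\rfloor}$ and $e^{-\gamma t}$ have equal integrals, and the first is at most $e^{\gamma h}$ times the second. Their $L^1$ distance is thus at most $4h$. This proves the claim, and so
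\begin{equation}\label{guar}
\inf_bJ(\bx;\alpha^h[b],b)\ge q-C\Delta^\kappa,\qquad
\sup_aJ(\bx;a,\beta^h[a])\le q+C\Delta^\kappa.
\end{equation}

The restriction of $\alpha^h[b]$ to $[0,(k+1)h]$ depends only on that of $b$ to $[0,kh]$. For any strategy $\beta$, induction on $k$ therefore produces a pair with $a=\alpha^h[b]$ and $b=\beta[a]$. The same holds for $\beta^h$ against any $\alpha$. By \eqref{guar}, both expressions in \eqref{Q} lie within $C\Delta^\kappa$ of $q$. Letting $h\to0$ shows that they agree, and the estimate of Proposition~\ref{prop:semi} follows. The other order of optimization is symmetric.

The remaining bounds follow from $|J|\le K/\gamma$ and
\[
|J(\bx;a,b)-J(\bx';a,b)|\le\frac{2K}{\gamma-\kappa\lambda}|\bx-\bx'|^\kappa,
\]
which holds for all measurable controls by Gronwall's inequality.
\end{proof}

\subsection{Lemma~\ref{lem:track} and Theorem~\ref{thm:cell}}

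\begin{proof}
Let $\mu(t):=e^{-Lt/K}$. The path \eqref{track} starts at $\ba$ and stays in $A$ by convexity. For almost every $t$,
\[
\|\dot a\|\le|\dot\mu|\,\|\ba-c\|+(1-\mu)\|\dot c\|\le\mu L+(1-\mu)L=L.
\]
Since $\|a-c\|\le K\mu$, the lemma follows.

Turning to the theorem, we first note that
\begin{equation}\label{Wdual}
W_T(\ba,\bb)=\inf_\beta\sup_{a\in\mathcal A^L(\ba)}\int_0^Tg(a(t),\beta[a](t))\,\d t.
\end{equation}
Indeed, take $h=T/N$ and solve the $N$-step game with payoff $h\sum_{k<N}g(a_k,b_k)$ by backward induction. The strategies $\alpha^h,\beta^h$ of the preceding proof guarantee its value up to $\Lambda Th(L+M)$, and we conclude as before.

Let $\alpha'$ be a strategy for the initial pair $(\ba',\bb)$. Applying \eqref{track} to $c=\alpha'[b]$ defines a strategy for $(\ba,\bb)$. Against each $b$, the payoffs of these two strategies differ by at most $\Lambda K^2/L$. Hence,
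\[
|W_T(\ba,\bb)-W_T(\ba',\bb)|\le\Lambda K^2/L.
\]
By \eqref{Wdual}, the same argument applies to the minimizer. With $\overline W_T:=\sup W_T$ and $\underline W_T:=\inf W_T$, we obtain
\begin{equation}\label{osc}
\overline W_T-\underline W_T\le\Lambda K^2(1/L+1/M).
\end{equation}

Concatenating nearly optimal strategies of the minimizer gives $\overline W_{T+T'}\le\overline W_T+\overline W_{T'}$. Doing so for the maximizer gives $\underline W_{T+T'}\ge\underline W_T+\underline W_{T'}$. Both functions are bounded on bounded intervals, so Fekete's lemma yields
\[
\lim_{T\to\infty}\frac{\overline W_T}T=\inf_{T>0}\frac{\overline W_T}T,\qquad
\lim_{T\to\infty}\frac{\underline W_T}T=\sup_{T>0}\frac{\underline W_T}T.
\]
The limits coincide by \eqref{osc}, and we call their common value $\val_\theta(g)$. Both $T\val_\theta(g)$ and $W_T(\ba,\bb)$ lie in $[\underline W_T,\overline W_T]$, which proves \eqref{cell}. Finally, replacing $(L,M)$ by $(sL,sM)$ replaces $W_T$ by $s^{-1}W_{sT}$. Thus, the limit depends only on the ratio.
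\end{proof}

\subsection{Proposition~\ref{prop:val}}

\begin{proof}
Inequality \eqref{mono} follows by comparing the payoffs of the same plays. Either player can hold an initial action forever, and $\val_\theta(g)$ does not depend on the initial pair. Hence, $\val_0\le\val_\theta\le\val_\infty$.

Fix $M$, and let $L=\theta M$ and $L'=\theta'M$. Every strategy with speed $L$ is a strategy with speed $L'$, which gives monotonicity. Conversely, if $c\in\mathcal A^{L'}(\ba)$, then $\ba+(L/L')(c-\ba)$ belongs to $\mathcal A^L(\ba)$ and stays within $K(1-\theta/\theta')$ of $c$. Applying this map to strategies gives the first estimate.

For the second estimate, fix $\tau>0$. At each time $k\tau$, the maximizer selects a best reply $a_k$ to $b(k\tau)$, travels toward it at full speed, and stops on arrival. During $[k\tau,(k+1)\tau]$,
\[
g(a(t),b(t))\ge\val_\infty(g)-\Lambda\|a(t)-a_k\|-\Lambda M\tau,
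\]
and the integral of $\|a(t)-a_k\|$ is at most $K^2/L$. Thus,
\[
\val_\theta(g)\ge\val_\infty(g)-\Lambda\Big(\frac{K^2}{L\tau}+M\tau\Big).
\]
It remains to take $\tau=K/\sqrt{LM}$. The third estimate is symmetric.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Write $H:=H_{L/M}$, $V:=V_{L/M}$ and $U(\bx):=\sup_{\ba,\bb}Q^{L,M}(\bx,\ba,\bb)$. Set
\[
\e:=\frac1{\min\{L,M\}},\qquad\rho:=\e^{1/3},\qquad\tau:=\rho^2,\qquad\delta:=\rho^{2-\kappa}.
\]
For $\mu>0$, the function
\[
\Phi(x,y):=U(x)-V(y)-\frac{|x-y|^2}{2\delta}-\mu\sqrt{1+|y|^2}
\]
attains its maximum at some $(\hat x,\hat y)$. Let $p:=(\hat x-\hat y)/\delta$. Since $\Phi(\hat x,\hat y)\ge\Phi(\hat y,\hat y)$ and $U$ is $\kappa$-H\"older, we have
\begin{equation}\label{pbound}
|\hat x-\hat y|\le C\rho,\qquad1+|p|\le C\rho^{\kappa-1}.
\end{equation}
The supersolution property of $V$ at $\hat y$, together with \eqref{Hlip}, gives
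\begin{equation}\label{super}
\gamma V(\hat y)\ge H(\hat y,p)-K\mu\ge H(\hat x,p)-C\rho^\kappa-K\mu.
\end{equation}
Maximality in the first variable gives
\begin{equation}\label{parab}
U(z)\le U(\hat x)+p\cdot(z-\hat x)+\frac{|z-\hat x|^2}{2\delta}\qquad\text{for all }z\in\bbr^n.
\end{equation}

Fix any initial actions $(\ba,\bb)$. The function $g:=r(\hat x,\cdot,\cdot)+p\cdot f(\hat x,\cdot,\cdot)$ is $K(1+|p|)$-Lipschitz in each variable. By \eqref{cell} and \eqref{Wdual}, the minimizer has a strategy $\beta$ such that
\begin{equation}\label{block}
\int_0^\tau g(a(t),\beta[a](t))\,\d t\le\tau H(\hat x,p)+C(1+|p|)\e
\qquad\text{for all }a\in\mathcal A^L(\ba).
\end{equation}
In the original game starting at $(\hat x,\ba,\bb)$, the minimizer can use $\beta$ until time $\tau$ and play nearly optimally afterward. Therefore,
\[
Q^{L,M}(\hat x,\ba,\bb)\le\sup_a\Big\{\int_0^\tau e^{-\gamma t}r(x(t),a(t),\beta[a](t))\,\d t+e^{-\gamma\tau}U(x(\tau))\Big\}.
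\]
We apply \eqref{parab} with $z=x(\tau)$ and use $|x(t)-\hat x|\le K\tau$ to freeze the state in $f$ and $r$. The expression in braces is then at most
\[
e^{-\gamma\tau}U(\hat x)+\int_0^\tau g(a(t),\beta[a](t))\,\d t+C(1+|p|)\tau^2+\frac{K^2\tau^2}{2\delta}.
\]
Now insert \eqref{block}, take the supremum over $(\ba,\bb)$, and divide by $\tau$. Since $|U|\le K/\gamma$, we obtain
\begin{equation}\label{sub}
\gamma U(\hat x)\le H(\hat x,p)+C(1+|p|)\Big(\frac\e\tau+\tau\Big)+C\frac\tau\delta
\le H(\hat x,p)+C\rho^\kappa,
\end{equation}
where the last step uses \eqref{pbound}.

By \eqref{super} and \eqref{sub}, every $x$ satisfies $\Phi(x,x)\le U(\hat x)-V(\hat y)\le C\rho^\kappa+K\mu/\gamma$. Letting $\mu\to0$ gives $Q^{L,M}-V\le C\e^{\kappa/3}$.

For the opposite bound, exchange the players and replace $r$ by $-r$. By \eqref{Q} and \eqref{Wdual}, this replaces $Q^{L,M}$ by $-Q^{L,M}$ and $H(x,p)$ by $-H(x,-p)$, and hence $V$ by $-V$. The bound just proved applies to the new game.
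\end{proof}

\subsection{Corollary~\ref{cor:all}}

\begin{proof}
Monotonicity follows from Proposition~\ref{prop:val} and the comparison principle. For $0<\theta'<\infty$, the function $V_{\theta'}$ is $\kappa$-H\"older with constant $C$, being a uniform limit of Q-functions. The same holds for $V_\infty$ by its representation as an upper value.

Suppose that $0\le\theta<\theta'\le\infty$ and that $H_{\theta'}-H_\theta\le C\rho(1+|p|)$ for some $\rho\in(0,1]$. Define $\Phi$ as in the preceding proof, with $U=V_{\theta'}$, $V=V_\theta$ and $\delta=\rho^{2-\kappa}$. Then, \eqref{pbound} and \eqref{super} hold with $H=H_\theta$. In place of \eqref{sub}, the subsolution property gives
\[
\gamma U(\hat x)\le H_{\theta'}(\hat x,p)\le H_\theta(\hat x,p)+C\rho^\kappa.
\]
Thus, $V_{\theta'}-V_\theta\le C\rho^\kappa$. This conclusion is trivial for $\rho>1$, so the three estimates follow from Proposition~\ref{prop:val}.

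In particular, $\theta\mapsto V_\theta$ is continuous from the compact interval $[0,\infty]$ to $L^\infty$. The remaining assertions follow from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}

In the game below, the maximizer chooses a direction and the minimizer controls the motion perpendicular to it. The minimizer also chooses one of two modes, each of which blocks a small drift on alternating arcs of directions. In the limit problem, mode changes are free and the maximizer gains nothing. For finite $M$, the minimizer must either allow the drift or pay for frequent changes.

\begin{proof}
{\bf Step 1: a function with an interval of critical values.}
We use the Cantor set idea of~\cite{Grinberg}. Let
\[
E:=\Big\{\sum_{j\ge1}e_j8^{-j}:e_j\in\{0,1\}\Big\}\subset[0,1/7].
\]
Expansion in base $8$ shows that $E+2E+4E=[0,1]$. The set $E$ is null and has $2^{j-1}$ gaps of length $\frac678^{-j}$ for each $j\ge1$. The square roots of these lengths are summable. Hence, $y\mapsto\int_0^y\dist(z,E)^{-1/2}\,\d z$ is an increasing homeomorphism from $[0,1/7]$ onto some interval $[0,\ell]$.

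Its inverse $\chi$ is $C^1$, with $\chi'=\dist(\chi,E)^{1/2}$. This derivative vanishes on $\chi^{-1}(E)$ and is piecewise linear with slopes $\pm1/2$ on each complementary interval. Thus, $\chi'$ is Lipschitz. On $A:=[0,\ell]^3$, define
\[
\phi(\ba):=2\pi\big(\chi(a_1)+2\chi(a_2)+4\chi(a_3)\big).
\]
Then, $\nabla\phi$ is Lipschitz, and every value in $[0,2\pi]$ is attained at a point where $\nabla\phi=0$.

{\bf Step 2: the game.}
Let $B:=[-1,1]^2$, $\nu:=(\cos\phi,\sin\phi)$ and $\nu^\perp:=(-\sin\phi,\cos\phi)$. For integers $N\ge1$, let $z_N:=(4N,0)$. Set
\[
\zeta(\bx):=\min\{1,(2-|\bx|)_+\},\qquad
d(\bx):=\min\big\{1,\min_N|\bx-z_N|\big\},
\]
and define
\begin{align*}
f&:=b_1\nu^\perp+u\,\nu,\qquad u:=\sum_{N\ge1}\frac{\zeta(\bx-z_N)}{2N}\,(b_2\sin N\phi)_+,\\
r&:=d(\bx)-4\theta|\nabla\phi(\ba)|+R(1-|b_2|),
\end{align*}
where $R>0$ will be chosen in Step 4. At each $\bx$, at most one cutoff in the sum is nonzero, and $u$ is $\frac12$-Lipschitz in each of $\bx$, $\phi$ and $b_2$. Therefore, Assumption~\ref{ass} holds with $\lambda=1/2$, and $|f|\le2$. We take $\gamma=1$.

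{\bf Step 3: $V_\theta(z_N)\le0$.}
Fix $\bx$ and $p=|p|(\cos\psi,\sin\psi)$ with $|p|\le1$. Let $N$ be the index of the nonzero cutoff at $\bx$, or any index if there is none. Choose $s\in\{-1,1\}$ with $s\sin N\psi\le0$, and put $q:=p\cdot\nu^\perp$.

If $b_2=s$, then $u\,p\cdot\nu\le|q|$. This is clear when $p\cdot\nu\le0$. Otherwise, $\psi-\phi$ is congruent modulo $2\pi$ to some $\vartheta\in(-\pi/2,\pi/2)$. In that case, $(s\sin N\phi)_+\le N|\vartheta|$, and so
\[
u\,p\cdot\nu\le|p||\vartheta|/2\le|p||\sin\vartheta|=|q|.
\]

Consider the frozen game with speeds $(\theta,1)$ and an initial action with $b_2=s$. Let the minimizer keep $b_2=s$ and use
\[
\dot b_1=-\tfrac12(b_1+\sgn q).
\]
This is a linear equation whose input depends only on $a(t)$. It defines a strategy with $|b_1|\le1$ and $|\dot b_1|\le1$. The quantity $w:=b_1q+|q|\in[0,2]$ satisfies
\[
\dot w\le-\tfrac12w+2|\dot q|\le-\tfrac12w+2\theta|\nabla\phi(a)|\quad\text{a.e.}
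\]
It follows that
\[
\int_0^T(r+p\cdot f)\,\d t\le Td(\bx)+\int_0^T\big(w-4\theta|\nabla\phi(a)|\big)\,\d t\le Td(\bx)+4.
\]
Hence, $H_\theta(\bx,p)\le d(\bx)$ for $|p|\le1$. Since $d$ is bounded and $1$-Lipschitz, it is a supersolution of \eqref{eff}. By comparison, $V_\theta\le d$, and in particular $V_\theta(z_N)\le0$.

{\bf Step 4: a lower bound for the Q-function.}
Let $\e:=1/M$ and $D:=\operatorname{diam}(A)/\theta$, so that the maximizer can reach any action within time $D\e$. Let $N$ be even, put $\tau:=N^{-2}$, and assume that
\begin{equation}\label{scales}
\max\{1,D\}\,\e\le\tau\le1/10.
\end{equation}
Start at $z_N$ with arbitrary actions, and write $y:=x-z_N$. For $t\le1/2$, we have $|y|\le1$. Thus, $d(x)=|y|$ and the $N$th cutoff equals $1$ during this time.

At each time $k\tau<1/2$, the maximizer picks $s_k\in\{-1,1\}$ with $s_kb_2(k\tau)\ge0$. The angles with $s_k\sin N\phi=1$ are spaced $2\pi/N$ apart. One of them, $\phi_k\in[0,2\pi]$, therefore has a direction $\nu_k$ with
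\[
\nu_k\cdot y(k\tau)\ge\cos(\pi/N)|y(k\tau)|\ge(1-5\tau)|y(k\tau)|.
\]
The maximizer travels at full speed to a critical point of $\phi$ with value $\phi_k$ and waits there. After time $1/2$, the maximizer no longer moves. The only negative term of $r$ vanishes while the maximizer waits, so its total cost is at most
\begin{equation}\label{travel}
2\theta D\|\nabla\phi\|_{L^\infty}\,\e N^2.
\end{equation}

Call the block $[k\tau,(k+1)\tau]$ \emph{good} if $|b_2|\ge1/2$ throughout it. While the maximizer waits, $\nu_k\cdot\dot y=(s_kb_2)_+/(2N)$. This is nonnegative, and it is at least $1/(4N)$ in a good block. During travel, $\nu_k\cdot\dot y\ge-2$. Consequently,
\begin{equation}\label{rec}
|y((k+1)\tau)|\ge(1-5\tau)|y(k\tau)|+\frac\tau{4N}\mathbf 1_{\{\text{block $k$ is good}\}}-3D\e.
\end{equation}
There are $N^2/4$ blocks in $[0,1/4]$, and we distinguish two cases.

Suppose first that at least half of them are good. Since $(1-5\tau)^{N^2/2}\ge e^{-5}$, iterating \eqref{rec} gives
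\[
|y(t)|\ge\frac{e^{-5}}{32N}-\frac32D\e N^2-\frac2{N^2}\qquad\text{for }t\in[1/4,1/2].
\]
Together with \eqref{travel}, this yields
\begin{equation}\label{case1}
J\ge\frac{c_1}N-C_1\big(\e N^2+N^{-2}\big).
\end{equation}
Here, $c_1,C_1>0$ depend only on $\theta$, and we choose $C_1$ so that \eqref{travel} is at most $C_1\e N^2$. In particular, these constants do not depend on $R$.

Otherwise, at least $N^2/8$ of the blocks contain a time at which $|b_2|<1/2$. Since $b_2$ is $M$-Lipschitz, each such block contains an interval of length $\e/4$ on which $1-|b_2|\ge1/4$. The discount factor there exceeds $1/2$. Therefore,
\begin{equation}\label{case2}
J\ge\Big(\frac R{256}-C_1\Big)\e N^2.
\end{equation}

We now fix $R:=256(C_1+1)$, which completes the definition of the game. Given a large $M$, let $N$ be the largest even integer with $C_1\e N^3\le c_1/2$. Then, $N$ is of order $\e^{-1/3}$, so \eqref{scales} holds. The right-hand sides of \eqref{case1} and \eqref{case2} are both at least $c\e^{1/3}$ for some $c>0$. Hence, $Q^{\theta M,M}(z_N,\ba,\bb)\ge cM^{-1/3}$, and Step 3 completes the proof.
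\end{proof}

\subsection{Proposition~\ref{prop:one}}

\begin{proof}
Clearly, $Q^L\le v$. With one player, $V_\theta=v$ for all $\theta$, so Theorem~\ref{thm:main} with $M=L$ gives the bound $CL^{-1/3}$.

The other upper bound uses the classical chattering construction. Let $u$ be a measurable control with trajectory $x$, let $G:=(f,r)$, and divide time into blocks of length $\tau:=(n/L)^{1/2}$. By Carath\'eodory's theorem, there is a step control $\bar u$, with at most $n+2$ pieces per block, such that $G(x(k\tau),\bar u(\cdot))$ and $G(x(k\tau),u(\cdot))$ have equal integrals over the $k$th block. Let $a\in\mathcal A^L(\ba)$ travel at full speed toward the current value of $\bar u$. It differs from $\bar u$ for a time at most $(n+2)K/L$ in each block. Hence,
\[
\Big|\int_0^t\big[G(x(s),a(s))-G(x(s),u(s))\big]\,\d s\Big|
\le C\tau+C\frac t\tau\Big(\tau^2+\frac nL\Big)\le C(1+t)\tau.
\]
By Gronwall's inequality, the trajectory of $a$ stays within $C(1+t)e^{\lambda t}\tau$ of $x(t)$. Since $\gamma>\lambda$, this discrepancy changes the return by at most $C\tau$. Integrating the reward component of the last display by parts against $e^{-\gamma t}$ contributes another $C\tau$. Thus, $v-Q^L\le C\tau$.

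For the lower bound, let $A\subset\bbr^n$ be the simplex with vertices $e_1,\dots,e_n$, and set
\[
f:=\ba-\frac1n\sum_ie_i,\qquad r:=-\min\{|\bx|,1\}-d(\ba),\qquad d(\ba):=\min_i|\ba-e_i|.
\]
Cycling rapidly through the vertices shows that $v(0)=0$. Consider an $L$-Lipschitz control on a time interval $I$ of length $\tau:=n^{3/4}L^{-1/2}\le1$, and note that $\tau^2/\sqrt n=n/L$. We claim that $\int_I(-r)\,\d t\ge n/(48L)$.

Let $S$ be the set of indices $i$ such that $|a(t)-e_i|\le1/4$ for some $t\in I$. Suppose that $|S|>n/2$. Then, the control makes at least $n/2$ disjoint passages between different balls of radius $1/4$ around vertices. Each passage lasts at least $1/(2L)$ and has $d\ge1/4$, so the claim holds.

Otherwise, enlarge $S$ to exactly $n/2$ indices. Let $e$ be the unit vector with entries $n^{-1/2}$ on $S$ and $-n^{-1/2}$ elsewhere. Considering the cases $d\le1/4$ and $d>1/4$ separately, we find
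\[
e\cdot\dot x\ge n^{-1/2}\big(\tfrac12-6d(a)\big)\quad\text{on }I.
\]
If $\int_Id(a)\,\d t\ge\tau/48$, the claim holds because $\tau\ge n/L$. If not, then $|x(t+\tau/2)-x(t)|\ge\tau/(8\sqrt n)$ for every $t$ in the first half of $I$. This gives $\int_I\min\{|x|,1\}\,\d t\ge\tau^2/(16\sqrt n)$, and the claim holds again.

Summing over consecutive intervals, we conclude that
\[
-Q^L(0,\ba)\ge\frac n{48L}\sum_{k\ge1}e^{-k\tau}\ge\frac n{96L\tau}=\frac{n^{1/4}}{96L^{1/2}}.\qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor:learn}}

\begin{proof}
As in~\cite{KSY}, the contraction property gives
\[
\|Q_{k+1}-Q^{h,\star}\|_{L^\infty}\le(1-\gamma h\eta_k)\|Q_k-Q^{h,\star}\|_{L^\infty}.
\]
We iterate this inequality and add the bounds of Proposition~\ref{prop:semi} and Theorem~\ref{thm:main}.
\end{proof}

\section{Extension to Stochastic Systems}\label{app:stoch}

Replace the dynamics in \eqref{sys} by
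\[
\d x_t=f(x_t,a_t,b_t)\,\d t+\sigma(x_t,a_t,b_t)\,\d Z_t,
\]
where $Z$ is a Brownian motion and $\sigma$ is bounded and Lipschitz in all variables. The diffusion may be degenerate. The state $\xi(\bx,\ba,\bb;h)$ is now random, and we replace $Q(\xi,\ba',\bb')$ in \eqref{bell} by its expectation. The resulting operator is again a contraction on bounded continuous functions. Its fixed point $Q^{h,\star}$ is bounded by $K/\gamma$. Define
\[
F_\theta(\bx,p,X):=\val_\theta\Big(r(\bx,\cdot,\cdot)+p\cdot f(\bx,\cdot,\cdot)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(\bx,\cdot,\cdot)X\big)\Big).
\]
By \eqref{mono}, $F_\theta$ satisfies the hypotheses in Appendix~\ref{app:vis}. In particular, \eqref{structure} follows by applying the matrix inequality to corresponding columns of $\sigma(\bx,\ba,\bb)$ and $\sigma(\bx',\ba,\bb)$.

\begin{theorem}
Suppose that Assumption~\ref{ass} holds. Let $L,M\to\infty$ with $L/M\to\theta\in[0,\infty]$ and $h\max\{L,M\}\to0$. Then, $Q^{h,\star}$ converges to the unique bounded viscosity solution of
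\[
\gamma V-F_\theta(\bx,\nabla V,\nabla^2V)=0,
\]
locally uniformly in $\bx$ and uniformly in $(\ba,\bb)$.
\end{theorem}

\begin{proof}
We use half-relaxed limits~\cite{BS} and a perturbed test function~\cite{Evans}. We index the given sequence of parameters by $h$. Let $\overline V$ be the upper half-relaxed limit of $\max_{\ba,\bb}Q^{h,\star}$, and let $\underline V$ be the lower half-relaxed limit of $\min_{\ba,\bb}Q^{h,\star}$.

Suppose that a smooth function $\varphi$ touches $\overline V$ from above at $x_0$. We may assume that $\varphi>\overline V$ elsewhere and that $\varphi$ equals a constant larger than $K/\gamma+1$ outside a ball. Let $g$ be the argument of $\val_\theta$ in the definition of $c:=F_\theta(x_0,\nabla\varphi(x_0),\nabla^2\varphi(x_0))$.

Let $q^h(\ba,\bb)$ be the fixed point of \eqref{bell} for the deterministic game with zero dynamics and reward $g$. By Proposition~\ref{prop:semi}, Theorem~\ref{thm:main} and Proposition~\ref{prop:val}, the function $w^h:=q^h-c/\gamma$ tends to zero uniformly. It satisfies
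\begin{equation}\label{corr}
w^h(\ba,\bb)=h\big(g(\ba,\bb)-c\big)+(1-\gamma h)\max_{\ba'\in A_h(\ba)}\min_{\bb'\in B_h(\bb)}w^h(\ba',\bb').
\end{equation}
Along a subsequence, $Q^{h,\star}-\varphi-w^h$ attains a global maximum $m_h\to0$ at points $(x_h,a_h,b_h)$ with $x_h\to x_0$. We insert $Q^{h,\star}\le\varphi+w^h+m_h$ into the fixed point equation at these points and subtract \eqref{corr}. This gives
\[
\varphi(x_h)+h\big(g(a_h,b_h)-c+\gamma m_h\big)
\le hr(x_h,a_h,b_h)+(1-\gamma h)\,\mathbb E\,\varphi(\xi(x_h,a_h,b_h;h)).
\]
By It\^o's formula, the right-hand side equals $\varphi(x_h)+h\big(g(a_h,b_h)-\gamma\varphi(x_0)+o(1)\big)$. Hence, $\gamma\overline V(x_0)\le c$, and $\overline V$ is a subsolution.

The same argument with minima shows that $\underline V$ is a supersolution. Comparison gives $\overline V\le\underline V$, and the reverse inequality holds by definition. The two limits therefore coincide with the unique solution, which proves the convergence.
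\end{proof}

\end{document}
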